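# Growth of reachable sets of linear control systems on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear control system on a connected Lie group, with bounded controls and satisfying the Lie algebra rank condition. Let $v(t)$ be the right Haar measure of the set reachable from the identity in time $t$. We prove that $v$ either grows exponentially or is bounded by a polynomial, and we decide algebraically which case occurs. In the polynomial case, apart from at most one critical amplitude of the controls, $v(t)\sim ct^d$ with $c>0$ and an integer $d$ determined by the group and the drift. Among critical systems, every real exponent $\geq1$ occurs. Sublinear growth forces the positive orbit to be bounded. The proof also extends the Pansu–Breuillard volume asymptotics, in groups of polynomial growth, to the powers of any relatively compact set $B$ with nonempty interior such that $B^{-1}B$ generates the group, as Losert expected.

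## 1 Introduction

A linear control system on a Lie group $G$ has a drift that generates a flow of automorphisms, and right-invariant control vector fields. Much of its behavior is encoded in the stable, central and unstable subgroups $G^-,G^0,G^+$ of the drift. Ayala and Da Silva [1, Theorem 4.4] proved that, under the Lie algebra rank condition, the positive orbit of the identity is bounded exactly when $G^+$ is trivial and $G^0$ is compact. We ask about all the other systems: *when the positive orbit is unbounded, how fast does it grow?*

Throughout, $G$ is connected, the rank condition holds, and the control range $\Omega$ is a compact convex neighborhood of $0$. Let $v(t)$ be the right Haar measure of the set reachable from the identity in time $t$. Each $u\in\Omega$ determines a derivation $\mathcal D_u=\mathcal D+\operatorname{ad}Y_u$, where $\mathcal D$ comes from the drift and $Y_u$ is the control vector field.

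Our main result, Theorem 4.4, says that $v$ is polynomially bounded if $G$ is amenable and no $\mathcal D_u$ has an eigenvalue with positive real part, and that $v$ grows exponentially otherwise. In the first case, if the $\mathcal D_u$ have no imaginary-axis eigenvalue on the stable subalgebra, then
$$v(t)\sim c\,t^d,\qquad d+1=\text{the growth degree of } G^0\rtimes\mathbb R .$$
Up to the factor $d+1$, the constant $c$ is the product of the volumes of a bounded open set in $G^-$ and of a truncated cone in a Carnot group. Bounded orbits are the case $d=0$. The extra spectral condition cannot be dropped: the exponents $\beta$ for which some system has $v(t)\asymp t^\beta$ form exactly the set $\{0\}\cup[1,\infty)$. For the systems where that condition fails we obtain bounds and examples, but no general asymptotic formula.

On $\mathbb R^n$ the reachable sets are convex, and their limit shapes were described by Ovseevich and his coauthors (see [6]). On Lie groups, Da Silva [3, 4] showed that open positive orbits contain cosets of large subgroups, and Gichev [5] used Carnot–Carathéodory metrics to decide when certain attainable sets are half-spaces. For balls in groups, the growth dichotomy is due to Guivarc'h [8] and Jenkins [9], and the exact asymptotics to Pansu [14] and Breuillard [2].

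The theorems on balls do not answer our question, for two reasons. First, $v$ can be polynomial on a group of exponential growth. Second, the identity can stay on the boundary of the positive orbit, as it does for the linear system $\dot x=u$, $\dot y=x$, $\dot z=x^2$ on the Heisenberg group.

We therefore prove a volume theorem for semigroups (Theorem 3.5). We use the rescaling method of Pansu and Breuillard, together with Losert's structure theorem [12]. Convergence of rescaled powers of compact sets is already discussed in [13, Remark 5.3(c)], but it gives no lower bound on volume. The additional step is to show that a semigroup contains *all* elements lying well inside its limit cone. This is a noncommutative form of an idea of Khovanskii [11]; for discrete semigroups of polynomial growth see also Grigorchuk [7]. It yields the extension of Breuillard's theorem that Losert describes as likely in the remark just cited.

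Section 2 collects the background on linear systems and on groups of polynomial growth. Section 3 treats semigroups, and Section 4 proves the main theorem. Section 5 contains the applications and the critical examples.

### Notations

The identity of a group is $e$, and a set is *bounded* if it is relatively compact. We write $f\sim g$ if $f/g\to1$ at infinity, and $f\asymp g$ if $f/g$ stays between two positive constants on $[1,\infty)$. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Preliminaries

### 2.1 Linear control systems and their semigroups

Let $G$ be a connected Lie group with Lie algebra $\mathfrak g$, with the convention $\operatorname{Ad}(\exp X)=\mathrm e^{\operatorname{ad}X}$. We consider
$$\dot g=\mathcal X(g)+Y_{u(t)}(g),\qquad Y_u=\sum_{i=1}^m u_iY^i. \tag{$\Sigma_G$}$$
The flow $\varphi_t$ of $\mathcal X$ consists of automorphisms, with $(d\varphi_t)_e=\mathrm e^{t\mathcal D}$, and the $Y^i$ are right-invariant. Controls are piecewise constant, with values in a compact convex set $\Omega\subset\mathbb R^m$ such that $0\in\operatorname{int}\Omega$. We always assume the *Lie algebra rank condition* (LARC): no proper $\mathcal D$-invariant subalgebra contains all the $Y^i$.

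The set $\mathcal O_t^+(e)$ of points reachable from $e$ in time $t$ is bounded and $\sigma$-compact, and it increases with $t$. The union of these sets is $\mathcal O^+(e)$. We fix a right Haar measure $\mu$ and put
$$v(t)=\mu(\mathcal O^+_t(e)).$$

Write $\mathfrak g=\mathfrak g^+\oplus\mathfrak g^0\oplus\mathfrak g^-$ according to the signs of the real parts of the eigenvalues of $\mathcal D$. Let $G^\pm=\exp\mathfrak g^\pm$, and let $G^0$ be the group of fixed points of the hyperbolic part of $\varphi$. The following facts hold for every flow of automorphisms ([3, Proposition 2.9], [1, Section 2.2]).

**2.1 Proposition:** *The subgroups $G^\pm$ and $G^0$ are closed and $\varphi$-invariant, with Lie algebras $\mathfrak g^\pm$ and $\mathfrak g^0$. The groups $G^\pm$ are simply connected and nilpotent. The group $G^0$ normalizes them and meets them trivially.*

In particular, if $G^+$ is trivial, then $G=G^-\rtimes G^0$ and $G^0$ is connected.

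Let $L=G\rtimes\mathbb R$, with product $(g,t)(h,s)=(g\varphi_t(h),t+s)$, and let $\tau(g,t)=t$. Its Lie algebra is $\mathfrak l=\mathfrak g\oplus\mathbb RT$, where $\operatorname{ad}T|_{\mathfrak g}=\mathcal D$. Put
$$A_u=T+Y_u,\qquad \mathcal D_u=\operatorname{ad}A_u|_{\mathfrak g},\qquad S_t=\mathcal O_t^+(e)\times\{t\},\qquad S=\bigcup_{t\geq0}S_t .$$
The set $S_t$ consists of the products $\exp(t_1A_{u_1})\cdots\exp(t_kA_{u_k})$ with $u_i\in\Omega$, $t_i\geq0$ and $\sum t_i=t$. Thus $S_{t+s}=S_tS_s$, and $S$ is a semigroup.

We use the accessibility theorem [10]: if a family of vectors generates the Lie algebra of a connected Lie group, then the semigroup generated by their one-parameter semigroups has the identity in the closure of its interior. By the LARC, the $A_u$ generate $\mathfrak l$. Hence $\operatorname{int}S$, which is an ideal of $S$, has $e$ in its closure and meets every $S_t$ with $t>0$.

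### 2.2 Roots of amenable groups

Recall that $G$ is amenable if and only if its quotient by its radical is compact [15].

**2.2 Lemma:** *Let $G$ be amenable, and let $V$ be a composition factor of the $\mathfrak l$-module $\mathfrak g_{\mathbb C}$. There are a Hermitian product on $V$ and a real linear form $\alpha$ on $\mathfrak l$, vanishing on $[\mathfrak l,\mathfrak l]$, such that each $X\in\mathfrak l$ acts as $\alpha(X)\operatorname{id}$ plus a skew-Hermitian map.*

**Proof:** The radical of $\mathfrak l$ acts on the irreducible module $V$ by scalars, by Lie's theorem. A Levi subalgebra is compact, so it preserves a Hermitian product. Take $\alpha(X)=\operatorname{Re}\operatorname{tr}(X|_V)/\dim V$. $\square$

We call these forms the *roots*. The real parts of the eigenvalues of $\operatorname{ad}X|_{\mathfrak g}$ are the numbers $\alpha(X)$.

### 2.3 Groups of polynomial growth

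Let $H$ be a compactly generated locally compact group of polynomial growth, with Haar measure $\lambda$. Such a group is amenable and unimodular. A connected Lie group has polynomial growth if and only if every $\operatorname{ad}X$ has purely imaginary spectrum [8, 9].

The next result is Losert's embedding theorem ([12, Theorem 2], restated as [13, Theorem 0]), applied to the quotient of $H$ by its maximal compact normal subgroup.

**2.3 Theorem:** *There are a simply connected nilpotent Lie group $N$, a compact group $K\subset\operatorname{Aut}(N)$, and a continuous proper homomorphism $j=(\nu,\kappa):H\to N\rtimes K$ such that $j(H)$ is cocompact and $\kappa(H)$ is dense in $K$.*

Fix any such $j$. Identify $N$ with its Lie algebra $\mathfrak n$, and choose a $K$-invariant inner product. Let $V_i$ be the orthogonal complement of $\mathfrak n^{i+1}$ in $\mathfrak n^i$, where $\mathfrak n=\mathfrak n^1\supset\mathfrak n^2\supset\cdots$ is the lower central series. Denote by $\bar x$ the $V_1$-component of $x$, and put $\xi(h)=\overline{\nu(h)}$. Then
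$$\nu(gh)=\nu(g)\cdot\kappa(g)\nu(h),\qquad \xi(gh)=\xi(g)+\kappa(g)\xi(h).$$

Let $\delta_r$ be multiplication by $r^i$ on $V_i$. It commutes with $K$ and has determinant $r^Q$, where
$$Q=Q(H)=\sum_i i\dim V_i=\sum_i\dim\mathfrak n^i$$
is the growth degree of $H$. Put $|x|=\max_i\|x_i\|^{1/i}$, with $x_i$ the $V_i$-component of $x$. The Švarc–Milnor lemma and Guivarc'h's estimate ([8], [2, Section 2]) give, for a word length $|\cdot|_H$,
$$C^{-1}|h|_H-C\leq|\nu(h)|\leq C|h|_H+C. \tag{1}$$

For $r\geq1$, the brackets $[x,y]_r=\delta_{1/r}[\delta_rx,\delta_ry]$ satisfy $[x,y]_r=[x,y]_\infty+O(\|x\|\|y\|/r)$. The limit bracket defines a Carnot group $N_\infty=(\mathfrak n,*)$, whose Lie algebra is generated by $V_1$. Both $\delta_r$ and $K$ act on it by automorphisms. Set
$$E=N_\infty\rtimes K,\qquad j_r(h)=(\delta_{1/r}\nu(h),\kappa(h))\in E,\qquad H_r(Z)=\nu^{-1}(\delta_rZ).$$
The rescaled group laws converge to $*$ uniformly on bounded sets. Hence, for $r_n\to\infty$,
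$$j_{r_n}(g_n)\to z,\quad j_{r_n}(h_n)\to z'\quad\Longrightarrow\quad j_{r_n}(g_nh_n)\to zz',\quad j_{r_n}(g_n^{-1})\to z^{-1}. \tag{2}$$

We need three auxiliary facts. The first is a form of the basic estimate in Pansu's method.

**2.4 Lemma:** *For each $R\geq1$ there is $C_R$ with the following property. Let $F\subset N$ be bounded, let $\varepsilon\in(0,1]$, and let $r$ be large in terms of $R,F,\varepsilon$. If $k\leq Rr$, $x_i\in F$ and $w_i\in V_1$ satisfy*
$$\sum_{i=1}^k\|w_i\|\leq Rr,\qquad \sum_{i=1}^k\|\bar x_i-w_i\|\leq\varepsilon Rr,$$
*then $\|\delta_{1/r}(x_1\cdots x_k)-(w_1/r)*\cdots*(w_k/r)\|\leq C_R\varepsilon$.*

**Proof:** Put $y_i=\delta_{1/r}x_i=\bar x_i/r+O(r^{-2})$. For large $r$ we have $\sum\|y_i-w_i/r\|\leq2\varepsilon R$ and $\sum\|y_i\|\leq3R$. By the Baker–Campbell–Hausdorff formula,
$$\delta_{1/r}(x_1\cdots x_k)=\sum_{p\leq\dim N}\ \sum_{i_1,\dots,i_p}c_{i_1\dots i_p}\,[y_{i_1},[\dots,y_{i_p}]_r]_r .$$
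The coefficients depend only on the relative order of the indices, so they are bounded independently of $k$. Replacing $[\,,]_r$ by $[\,,]_\infty$ changes the sum by $O_R(1/r)$. Replacing each $y_i$ by $w_i/r$ then changes it by $O_R(\varepsilon)$, by multilinearity. $\square$

**2.5 Lemma:** *There is a Lebesgue measure $\operatorname{vol}$ on $\mathfrak n$ such that, for compact sets $Z,Z'$ with $Z\subset\operatorname{int}Z'$ and all large $r$,*
$$\lambda(H_r(Z))\leq r^Q\operatorname{vol}(Z'),\qquad r^Q\operatorname{vol}(Z)\leq\lambda(H_r(Z')).$$

**Proof:** Since $j$ is proper with cocompact image, there is a continuous compactly supported $\chi\geq0$ on $N\rtimes K$ with $\int_H\chi(j(h)^{-1}g)\,d\lambda(h)=1$ for all $g$. Normalize the Haar measure $dg$ of $N\rtimes K$ by $\int\chi\,dg=1$, and let $\operatorname{vol}(X)$ be the measure of $X\times K$. Fubini's theorem gives
$$r^Q\operatorname{vol}(X)=\int_H\int \mathbf 1_{\delta_rX\times K}(j(h)g)\,\chi(g)\,dg\,d\lambda(h).$$
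Let $r$ be large. For $X=Z'$, the inner integral equals $1$ on $H_r(Z)$. For $X=Z$, it is at most $1$ and vanishes outside $H_r(Z')$. $\square$

**2.6 Lemma:** *Every continuous homomorphism $\tau:H\to\mathbb R$ equals $\ell\circ\nu$, for a $K$-invariant linear form $\ell$ on $\mathfrak n$ with $\ell(x)=\ell(\bar x)$.*

**Proof:** Fix a free ultrafilter $\omega$ on $\mathbb N$. By (1) and (2), the group of sequences $(h_n)$ with $|h_n|_H=O(n)$ carries two homomorphisms,
$$(h_n)\mapsto\lim_\omega j_n(h_n)\in E,\qquad (h_n)\mapsto\lim_\omega\tau(h_n)/n\in\mathbb R.$$

The first is onto. Indeed, by cocompactness its image meets every coset $\{x\}\times K$. The image also contains $K$, since $\kappa(h_n)$ can approach any element of $K$ so slowly that $|h_n|_H=o(n)$.

If the first homomorphism takes the value $(x,\gamma)$, then by (1) the second has modulus at most $C|x|$. So the second factors through a continuous homomorphism $E\to\mathbb R$. Such a homomorphism is given by a $K$-invariant linear form $\ell$ in $\bar x$.

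It follows that $\ell\circ\nu$ is a homomorphism on $H$. The sequence $(h^n)$ now gives $\tau(h)=\lim_\omega\ell(\nu(h^n))/n=\ell(\nu(h))$. $\square$

## 3 Semigroups in groups of polynomial growth

We keep the notation of Section 2.3. Fix a continuous homomorphism $\tau=\ell\circ\nu:H\to\mathbb R$ and a bounded set $B\subset\{\tau\geq1\}$. We assume that the semigroup $P=\bigcup_{n\geq1}B^n$ has nonempty interior, and that this interior generates the group $H$.

Call a subsemigroup $P'\subset P$ *large* if its interior generates $H$ and $P\subset FP'$ for some compact set $F$. In particular, $P$ is large.

### 3.1 The limit cone

We begin with the classical Ore argument.

**3.1 Lemma:** *Let $P'$ be large. Then $H=P'P'^{-1}$, the set $\kappa(P')$ is dense in $K$, and for every compact $F\subset H$ there is $q\in P'$ with $Fq\subset P'$.*

**Proof:** Let $I=\operatorname{int}P'$, and let $U\subset I$ be bounded, open and nonempty. Suppose that $aI\cap bI=\emptyset$ for some $a,b\in I$. Then the $2^n$ sets $wU$, with $w$ a word of length $n$ in $a,b$, are pairwise disjoint. This contradicts polynomial growth.

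Hence $aI\cap bI\neq\emptyset$ for all $a,b\in I$. It follows that $I^{-1}I\subset II^{-1}$, so $II^{-1}$ is a group, and it equals $H$. The open sets $Iq^{-1}$, $q\in I$, therefore cover $H$. They form a directed family, because $Ia^{-1}\subset Iq^{-1}$ for $q\in aI$. So one of them contains $F$.

Finally, $\overline{\kappa(P')}$ is a closed subsemigroup of a compact group, hence a group, and so it contains $\kappa(H)$. $\square$

The next lemma lets us repeat an element of $P$ without the rotations cancelling its displacement.

**3.2 Lemma:** *For each $\varepsilon>0$ there is $b(\varepsilon)\geq0$ with the following property. For every $p\in P$ there are $g_k\in P$ with $|g_k|_H=O(k)$ and a bounded sequence $(x_i)$ in $N$ such that $\nu(g_k)=x_1\cdots x_k$ and $\|\kappa(g_k)-\operatorname{id}\|\leq\varepsilon$. Moreover, for every orthogonal projection $\Pi$ of $V_1$ commuting with $K$,*
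$$\|\Pi\bar x_i-\Pi\xi(p)\|\leq\varepsilon\|\Pi\xi(p)\|+b(\varepsilon).$$

**Proof:** Choose a finite $F\subset P$ with $\kappa(F)$ $\varepsilon$-dense in $K$, and let $b(\varepsilon)=\max_F\|\xi\|$. Put $g_0=e$ and $g_i=g_{i-1}pf_i$, choosing $f_i\in F$ so that $\|\kappa(g_i)-\operatorname{id}\|\leq\varepsilon$. Let $x_i=\kappa(g_{i-1})\nu(pf_i)$. The estimate follows from
$$\bar x_i-\xi(p)=(\kappa(g_{i-1})-\operatorname{id})\xi(p)+\kappa(g_{i-1}p)\xi(f_i).\qquad\square$$

**3.3 Proposition:** *There is a closed subsemigroup $\mathcal C\subset N_\infty$, invariant under $K$ and the dilations, with the following properties.*

1. *Every limit of a sequence $j_{r_n}(p_n)$, with $p_n\in P$ and $r_n\to\infty$, lies in $\mathcal C\times K$.*
2. *If $P'$ is large, every point of $\mathcal C\times K$ is a limit $\lim_{r\to\infty}j_r(p_r)$ with $p_r\in P'$.*
3. *The interior of $\mathcal C$ is nonempty, and $\operatorname{vol}(\partial\mathcal C)=0$.*
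4. *The set $\mathcal C_1=\mathcal C\cap\{\ell\leq1\}$ is compact and has positive volume.*

**Proof:** Let $\Lambda^+\subset E$ be the set of limits in item 1. Let $\Lambda^-\subset\Lambda^+$ be the set of limits $\lim_{r\to\infty}j_r(p_r)$ with $p_r\in P$. Both sets are closed and dilation-invariant. By (2), $\Lambda^-$ is a semigroup and $\Lambda^-\Lambda^+\subset\Lambda^+$. Constant families and Lemma 3.1 give $K\subset\Lambda^-$. Hence
$$W=\{\bar x:(x,\gamma)\in\Lambda^+\}\subset V_1$$
is a $K$-invariant cone. Define $\mathcal C$ as the closed subsemigroup of $N_\infty$ generated by $W$.

*Item 1.* Let $(x,\gamma)=\lim j_{r_n}(p_n)$ and $\varepsilon\in(0,1]$. By (1), the sets $j_M(B^M)$ are uniformly bounded. Their limit points lie in $\Lambda^+$, so we can fix $M$ with
$$\operatorname{dist}(\xi(q),W)<\varepsilon M\qquad\text{for all }q\in B^M.$$

The element $p_n$ is a product of at most $\tau(p_n)=(\ell(x)+o(1))r_n$ elements of $B$. Deleting fewer than $M$ final factors does not change $x$. So we may assume that $p_n=q_1\cdots q_k$, with $q_i\in B^M$ and $kM\leq(\ell(x)+1)r_n$.

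Then $\nu(p_n)=x_1\cdots x_k$, where $x_i=\kappa(q_1\cdots q_{i-1})\nu(q_i)$ lies in a fixed bounded set. Choose $w_i\in W$ with $\|\bar x_i-w_i\|\leq\varepsilon M$. Lemma 2.4 applies with $R=(1+\sup_B\|\xi\|)(1+\ell(x))$ and gives $\operatorname{dist}(x,\mathcal C)\leq C_R\varepsilon$. Since $R$ does not depend on $\varepsilon$, we get $x\in\mathcal C$.

*Item 2.* Let $w\in W$ and $\varepsilon\in(0,1]$. Choose $p\in P$ and $M\geq1$ with $\|\xi(p)-Mw\|\leq\varepsilon M$ and $b(\varepsilon)\leq\varepsilon M$. Lemma 3.2 gives
$$\|\bar x_i-Mw\|\leq\varepsilon RM,\qquad R=\|w\|+3.$$
Apply Lemma 2.4 with $k=\lfloor r/M\rfloor$ and $w_i=Mw$. It yields
$$\limsup_{r\to\infty}\|\delta_{1/r}\nu(g_k)-w\|\leq C_R\varepsilon .$$
As $\varepsilon$ is arbitrary, $(w,\operatorname{id})\in\Lambda^-$. Thus $\mathcal C\times K\subset\Lambda^-$, which is item 2 for $P$.

Now let $P'$ be large and $z=\lim j_r(p_r)$ with $p_r\in P$. Write $p_r=f_rp_r'$, with $f_r$ bounded and $p'_r\in P'$. Choose $q_r$ in a fixed finite subset of $P'$ so that $\|\kappa(q_rf_r^{-1})-\operatorname{id}\|\leq\varepsilon$. By (2), every limit point of $j_r(q_rp'_r)=j_r(q_rf_r^{-1}p_r)$ has the form $(0,\gamma)z$ with $\|\gamma-\operatorname{id}\|\leq\varepsilon$. Hence $\operatorname{dist}(z,j_r(P'))\to0$.

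*Item 3.* We first show that $W$ spans $V_1$. Suppose that the orthogonal projection $\Pi$ of $V_1$ onto $W^\perp$ is nonzero. By cocompactness, $\Pi\xi$ is unbounded on $H=PP^{-1}$, hence also on $P$. Choose $p\in P$ with $\|\Pi\xi(p)\|>4b(1/2)$. Lemma 3.2 with $\varepsilon=1/2$ gives
$$\|\Pi\xi(g_k)\|\geq k\|\Pi\xi(p)\|/4.$$
The sequence $j_k(g_k)$ is bounded, and any limit point $(x,\gamma)$ has $\bar x\in W$ and $\Pi\bar x\neq0$. This is a contradiction.

So $W$ generates the Lie algebra of $N_\infty$, and the accessibility theorem gives $0\in\overline{\operatorname{int}\mathcal C}$. Let $U$ be the open unit ball of a left-invariant Carnot–Carathéodory metric on $N_\infty$. For $x\in\partial\mathcal C$, the ball $x*\delta_\rho U$ contains
$$x*\delta_\rho(U\cap\operatorname{int}\mathcal C)\subset\operatorname{int}\mathcal C,$$
which fills a fixed positive proportion of it. Thus $\partial\mathcal C$ contains none of its density points. The measure $\operatorname{vol}$ is doubling for this metric, so Lebesgue's density theorem gives $\operatorname{vol}(\partial\mathcal C)=0$.

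*Item 4.* By (1), $|\nu(p)|\leq C\tau(p)$ on $P$. Hence $|x|\leq C\ell(x)$ on $\mathcal C$, and $\mathcal C_1$ is compact. It has interior points because $0\in\overline{\operatorname{int}\mathcal C}$. $\square$

### 3.2 Filling the cone

Proposition 3.3 locates $P'$ at scale $r$ only up to an error $o(r)$. We correct this error at successively smaller scales until it is bounded, and then absorb it with Lemma 3.1.

**3.4 Lemma:** *Let $P'$ be large and let $Z_0\subset\operatorname{int}\mathcal C$ be compact. Then $H_r(Z_0)\subset P'$ for all large $r$.*

**Proof:** Choose a compact neighborhood $Z\subset\operatorname{int}\mathcal C$ of $Z_0$ and a point $y\in\operatorname{int}Z$. Choose $\theta\in(0,1)$ so small that $a=(\delta_\theta y,\operatorname{id})$ satisfies $(Z\times K)a^{-1}\subset\mathcal C\times K$. We claim that, for some $r_0$,
$$H_r(Z)\subset P'\,H_{\theta r}(Z)\qquad\text{for all }r\geq r_0. \tag{3}$$

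Otherwise there are $r_n\to\infty$ and $h_n\in H_{r_n}(Z)\setminus P'H_{\theta r_n}(Z)$, and we may assume that $j_{r_n}(h_n)\to z\in Z\times K$. By Proposition 3.3 there are $p_n\in P'$ with $j_{r_n}(p_n)\to za^{-1}$. By (2), $j_{r_n}(p_n^{-1}h_n)\to a$. In particular,
$$\delta_{1/(\theta r_n)}\nu(p_n^{-1}h_n)\to y\in\operatorname{int}Z.$$
So $p_n^{-1}h_n\in H_{\theta r_n}(Z)$ for large $n$, a contradiction.

Iterating (3) gives $H_r(Z)\subset P'F$ for $r\geq r_0$, where $F=\bigcup_{\theta r_0\leq s\leq r_0}H_s(Z)$. This set is compact, since $j$ is proper. By Lemma 3.1 there is $q$ with $Fq\subset P'$, and hence $H_r(Z)q\subset P'$. Finally, $H_r(Z_0)q^{-1}\subset H_r(Z)$ for large $r$, by (2). $\square$

**3.5 Theorem:** *For every large semigroup $P'\subset P$,*
$$\lambda(P'\cap\{\tau\leq t\})\sim\operatorname{vol}(\mathcal C_1)\,t^Q.$$
*If $P'$ is not measurable, this holds for both inner and outer measure.*

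**Proof:** Let $Z'$ be a compact neighborhood of $\mathcal C_1$, and let $Z$ be a compact subset of $\operatorname{int}\mathcal C\cap\{\ell<1\}$. For large $t$,
$$H_t(Z)\subset P'\cap\{\tau\leq t\}\subset H_t(Z').$$
The first inclusion follows from Lemma 3.4 and $\tau=\ell\circ\nu$. The second holds because the sets $j_t(P\cap\{\tau\leq t\})$ are uniformly bounded, with all their limit points in $\mathcal C_1\times K$.

By Lemma 2.5, the lower and upper limits of $t^{-Q}\lambda(P'\cap\{\tau\leq t\})$ lie between $\operatorname{vol}(\operatorname{int}\mathcal C\cap\{\ell<1\})$ and $\operatorname{vol}(\mathcal C_1)$. These two numbers agree, since $\partial\mathcal C$ and $\{\ell=1\}$ are null sets. $\square$

## 4 Growth of reachable sets

We return to $\Sigma_G$. If no $\mathcal D_u$ has an eigenvalue with positive real part, then taking $u=0$ shows that $G^+$ is trivial. In that case $\mathfrak g^-$ is an ideal of $\mathfrak l$.

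**4.1 Definition:** *The system is **supercritical** if $G$ is not amenable or if some $\mathcal D_u$, $u\in\Omega$, has an eigenvalue with positive real part. Otherwise, let $\sigma\leq0$ be the largest real part of an eigenvalue of $\mathcal D_u|_{\mathfrak g^-}$ for $u\in\Omega$, with $\sigma=-1$ if $\mathfrak g^-=0$. The system is then **subcritical** if $\sigma<0$ and **critical** if $\sigma=0$.*

### 4.1 Exponential growth

**4.2 Lemma:** *If $\Sigma_G$ is supercritical, there are $c,\eta>0$ with $v(t)\geq c\,\mathrm e^{\eta t}$ for $t\geq1$.*

**Proof:** Regard $\mu$ as a measure on each slice $G\times\{t\}$. Right translations of $L$ preserve these measures, and left translation by $l$ multiplies them by a constant $\Delta(l)>0$. Fix $x\in S_1\cap\operatorname{int}S$ and a compact neighborhood $U$ of $e$ in $G$ with $xU\cup Ux\subset S_1$.

Suppose first that $G$ is not amenable. By Følner's criterion [15], there are a compact $F\subset G$ and $\varepsilon>0$ such that every Borel set $X\subset G$ of finite positive measure satisfies $\mu(Xf\triangle X)\geq\varepsilon\mu(X)$ for some $f\in F$. Choose $n$ with $F\subset U^n$. By the triangle inequality, $\mu(Xg\triangle X)\geq\varepsilon\mu(X)/n$ for some $g\in U$. Hence $\mu(XU)\geq(1+\frac{\varepsilon}{2n})\mu(X)$. Taking $X=\exp(-tT)S_t$ gives
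$$v(t+1)\geq\mu(S_tUx)\geq\Big(1+\frac\varepsilon{2n}\Big)v(t),$$
which proves the lemma in this case.

Suppose next that $\mathcal D_u$ has eigenvalues with positive real part, and let $\eta$ be the sum of these real parts. Conjugation by $a_t=\exp(tA_u)$ is a flow $\psi_t$ of automorphisms of $G$, with derivation $\mathcal D_u$. Since $S_{t+2}\supset xUa_tUx$, we have
$$v(t+2)\geq\Delta(x)\,\mu(U\psi_t(U)).$$

Let $G_u^+$ be the unstable subgroup of $\psi$. The set $X_t=\psi_t(U\cap G_u^+)$ has Haar measure $c\,\mathrm e^{\eta t}$ in $G_u^+$. Take a maximal family $y_1,\dots,y_k\in X_t$ with the sets $Uy_i$ pairwise disjoint. Then the sets $(U^{-1}U\cap G_u^+)y_i$ cover $X_t$. Since $G_u^+$ is closed, $U^{-1}U\cap G_u^+$ is compact in $G_u^+$, so $k\geq c\,\mathrm e^{\eta t}$. It remains to note that $\mu(U\psi_t(U))\geq k\mu(U)$. $\square$

### 4.2 Polynomial growth and the main theorem

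Assume now that $\Sigma_G$ is not supercritical. Then
$$L=G^-\rtimes H,\qquad H=G^0\rtimes\mathbb R.$$
Let $\pi:L\to H$ be the projection. The group $L$ acts on $G^-\simeq L/H$ by
$$(yh)\cdot x=yhxh^{-1},\qquad x,y\in G^-,\ h\in H.$$
Fix a right-invariant Riemannian distance $\varrho$ on $G^-$, and let $n_0=\dim G$. Item 3 below adapts the summation used in the proof of [1, Theorem 4.4].

**4.3 Lemma:** *If $\Sigma_G$ is not supercritical, the following hold.*

1. *The roots of $\mathfrak g/\mathfrak g^-$ vanish, and $H$ and $G^0$ have polynomial growth.*
2. *Every $s\in S_t$ acts on $G^-$ with Lipschitz constant at most $C(1+t)^{n_0}\mathrm e^{\sigma t}$.*
3. *For $x\in G^-$ and $s\in S_t$, we have $\varrho(s\cdot x,x)\leq C_x\sum_{0\leq i\leq t}(1+i)^{n_0}\mathrm e^{\sigma i}$.*

**Proof:** 1. A root $\alpha$ of $\mathfrak g/\mathfrak g^-$ has $\alpha(T)=0$. So the linear function $u\mapsto\alpha(Y_u)=\alpha(A_u)$ is nonpositive near $0$, and hence zero. As the $A_u$ generate $\mathfrak l$, we get $\alpha=0$. The criterion of Guivarc'h and Jenkins now applies to $H$ and to $G^0$.

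2. Along a trajectory $s(t)\in S_t$, the map $\Psi=\operatorname{Ad}(s(t))|_{\mathfrak g^-_{\mathbb C}}$ solves $\dot\Psi=\mathcal D_{u(t)}\Psi$. In a basis adapted to a composition series, $\mathcal D_u$ is the sum of a block diagonal part and a bounded, strictly block triangular part.

By Lemma 2.2, the propagator of the diagonal part over a time interval of length $t$ has norm at most $\mathrm e^{\sigma t}$. The iterated variation of constants formula stops after at most $n_0$ steps. Hence $\|\Psi(t)\|\leq C(1+t)^{n_0}\mathrm e^{\sigma t}$.

For $s=yh$ we have $s\cdot x=(sxs^{-1})y$. This is an automorphism with differential $\operatorname{Ad}(s)|_{\mathfrak g^-}$, followed by an isometry, which proves item 2.

3. Write $s=s_1\cdots s_k$, with $s_i\in S$, $\tau(s_i)=1$ for $i<k$, and $\tau(s_k)\leq1$. The distances $\varrho(s_i\cdot x,x)$ are uniformly bounded. Apply item 2 to $s_1\cdots s_{i-1}$ and sum over $i$. $\square$

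Write $\mu=\mu^-\otimes\mu^0$, with Haar measures on $G^-$ and $G^0$, and give $H$ the Haar measure $\lambda=\mu^0\otimes dt$. Section 3 applies to
$$B=\pi(S)\cap\{1\leq\tau\leq2\},\qquad P=\pi(S)\cap\{\tau\geq1\},$$
because $P$ has interior points and $H$ is connected. Let $\mathcal C_1$ be the resulting truncated cone, and put
$$d=Q(H)-1,\qquad D=\overline{S\cdot e}\subset G^-.$$
Thus $D$ is the closure of the projection of $\mathcal O^+(e)$ to $G/G^0$. The integer $d\geq0$ depends only on $G$ and the drift.

**4.4 Theorem:** *Let $\Sigma_G$ be a linear control system on a connected Lie group satisfying the LARC.*

1. *If $\Sigma_G$ is supercritical, then $v(t)\geq c\,\mathrm e^{\eta t}$ for $t\geq1$, with $c,\eta>0$.*
2. *If $\Sigma_G$ is subcritical, then $D$ is compact and*
$$\lim_{t\to\infty}\frac{v(t)}{t^d}=(d+1)\,\mu^-(\operatorname{int}D)\,\operatorname{vol}(\mathcal C_1)\in(0,\infty).$$
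3. *If $\Sigma_G$ is critical, then $ct^d\leq v(t)\leq Ct^{d'}$ for $t\geq1$, with $c,C>0$ and some $d'<\infty$.*

**Proof:** Item 1 is Lemma 4.2. For the other items, fix any $o\in G^-$. The map $l\mapsto(l\cdot o,\pi(l))$ sends $yh$ to $(y\,hoh^{-1},h)$, so it carries $\mu\otimes dt$ to $\mu^-\otimes\lambda$. Hence
$$V(t):=\int_0^tv(s)\,ds=\int_{G^-}\lambda(X_t(x))\,d\mu^-(x), \tag{4}$$
where $X_t(x)=\{\pi(s):s\in S,\ \tau(s)\leq t,\ s\cdot o=x\}$. Since $\pi(S)\setminus P$ is bounded, Theorem 3.5 gives
$$\lambda(X_t(x))\leq\lambda(\pi(S)\cap\{\tau\leq t\})\sim\operatorname{vol}(\mathcal C_1)\,t^{d+1}. \tag{5}$$

*Item 2.* We choose $o$ so that (5) is asymptotically sharp at every point of $S\cdot o$. By Lemma 4.3, there is $a\in\operatorname{int}S$ with $\tau(a)>1$ that acts as a strict contraction. Let $o$ be its fixed point.

The set $S\cdot o$ is bounded by Lemma 4.3. It is also open, because
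$$S\cdot o=Sa\cdot o\subset(\operatorname{int}S)\cdot o\subset S\cdot o .$$
Since $a^k\cdot e\to o$ and $\exp(tT)\cdot o\to e$, its closure is $D$. If $x\in\operatorname{int}D$, the open set $(\operatorname{int}S)^{-1}\cdot x$ has $x$ in its closure. It therefore meets $\operatorname{int}D$, and hence meets $S\cdot o$. So $x\in S\cdot o$. We conclude that $D$ is compact and $S\cdot o=\operatorname{int}D$.

Let $L_o$ be the stabilizer of $o$, which $\pi$ maps isomorphically onto $H$. Put
$$S'=L_o\cap\operatorname{int}S\cap\{\tau>1\},\qquad P'=\pi(S').$$
Then $P'$ is a nonempty open subsemigroup of $P$, and it generates the connected group $H$.

To see that $P'$ is large, take a compact neighborhood $U\subset\operatorname{int}S\cap\{\tau>1\}$ of $a$. The set $U^{-1}\cdot o$ is a neighborhood of $o$, so it contains $a^kS\cdot o$ for some $k$. Thus for every $s\in S$ there is $g\in U$ with $ga^ks\in S'$. This gives $P\subset\pi(Ua^k)^{-1}P'$.

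Now let $x=f\cdot o$ with $f\in S$. Then
$$X_t(x)\supset\pi(f)\big(P'\cap\{\tau\leq t-\tau(f)\}\big).$$
By Theorem 3.5 and (5), $t^{-d-1}\lambda(X_t(x))\to\operatorname{vol}(\mathcal C_1)$. For $x\notin S\cdot o$, the set $X_t(x)$ is empty. Dominated convergence in (4) gives
$$V(t)\sim\mu^-(\operatorname{int}D)\operatorname{vol}(\mathcal C_1)\,t^{d+1}.$$

Since $v$ is nondecreasing, for $0<\varepsilon<1$ we have
$$\frac{V(t)-V((1-\varepsilon)t)}{\varepsilon t}\leq v(t)\leq\frac{V((1+\varepsilon)t)-V(t)}{\varepsilon t}. \tag{6}$$
Divide by $t^d$, let $t\to\infty$, and then let $\varepsilon\to0$. This proves item 2.

*Item 3.* Take $o=e$. By Lemma 4.3, $X_t(x)$ is empty outside a ball of radius $C(1+t)^{n_0+1}$. Balls in the nilpotent group $G^-$ have polynomial volume. So (4) and (5) bound $v(t)\leq V(t+1)$ by a polynomial.

For the lower bound, note that every root $\alpha$ of $\mathfrak g^-$ satisfies $\alpha(A_{u/2})\leq\alpha(T)/2<0$ for $u\in\Omega$. The system with the smaller range $\frac12\Omega$ is therefore subcritical, with the same $d$, and item 2 applies to it. $\square$

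**4.5 Remark:** Suppose that $G^0$ is simply connected and nilpotent. Let $\mathcal D_{\mathcal N}$ be the nilpotent part of $\mathcal D$, and let $\varphi^{\mathcal N},\varphi^{\mathcal E}$ be the nilpotent and elliptic parts of $\varphi|_{G^0}$. In Theorem 2.3 one can take $N=G^0\rtimes_{\varphi^{\mathcal N}}\mathbb R$ and $j(g,t)=((g,t),\varphi_t^{\mathcal E}\times\operatorname{id})$. The lower central series of $N$ then gives
$$d=\sum_{k\geq1}\dim\mathfrak c_k,\qquad \mathfrak c_1=\mathfrak g^0,\qquad\mathfrak c_{k+1}=[\mathfrak g^0,\mathfrak c_k]+\mathcal D_{\mathcal N}\mathfrak c_k .$$
For the Heisenberg system of the introduction, $d=3+2+1=6$.

## 5 Applications

### 5.1 Bounded orbits and the amplitude of the controls

The first corollary adds two measure-theoretic conditions to the characterization in [1].

**5.1 Corollary:** *Under the LARC, the following are equivalent:*

1. *$\mathcal O^+(e)$ is bounded;*
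2. *$\mu(\mathcal O^+(e))<\infty$;*
3. *$\liminf_{t\to\infty}v(t)/t=0$;*
4. *$G^+$ is trivial and $G^0$ is compact.*

**Proof:** The implications $1\Rightarrow2\Rightarrow3$ are clear, and $4\Rightarrow1$ is part of [1, Theorem 4.4].

Assume item 3. By Theorem 4.4, the system is not supercritical and $d=0$. Hence $G^+$ is trivial and $N=\mathbb R$. Since $\tau=\ell\circ\nu$ is nonzero, $\ell$ is injective. Thus $G^0=\ker\tau|_H=\nu^{-1}(0)$, which is compact. $\square$

Replacing "compact" by "of polynomial growth" in item 4 characterizes polynomial growth for small controls.

**5.2 Corollary:** *Assume the LARC, and consider the ranges $\rho\Omega$ with $\rho>0$. Then $v$ is polynomially bounded for some $\rho$ if and only if $G^+$ is trivial and $G^0$ has polynomial growth. In that case, define $\rho^*\in(0,\infty]$ by*
$$\frac1{\rho^*}=\max\Big(\{0\}\cup\Big\{\frac{\alpha(Y_u)}{|\alpha(T)|}:u\in\Omega,\ \alpha\text{ a root of }\mathfrak g^-\Big\}\Big).$$
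*The system is subcritical for $\rho<\rho^*$, critical for $\rho=\rho^*$, and supercritical for $\rho>\rho^*$. Moreover, $\rho^*=\infty$ if and only if $G$ has polynomial growth.*

**Proof:** Necessity follows from Lemmas 4.2 and 4.3.

Conversely, under the stated conditions $G=G^-\rtimes G^0$ is amenable. The roots of $\mathfrak g/\mathfrak g^-$ vanish at $T$, and they vanish on $\mathfrak g$ because $G/G^-$ has polynomial growth. The roots of $\mathfrak g^-$ satisfy
$$\alpha(A_{\rho u})=-|\alpha(T)|+\rho\,\alpha(Y_u),\qquad\alpha(T)\neq0.$$
This gives the three regimes, and Theorem 4.4 gives sufficiency.

Finally, $\rho^*=\infty$ means that all roots vanish on the $Y^i$. By the LARC, $\mathfrak g=\operatorname{span}\{Y^i\}+[\mathfrak l,\mathfrak l]$. So this happens exactly when all roots vanish on $\mathfrak g$, that is, when $G$ has polynomial growth. $\square$

### 5.2 Critical systems

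At the critical amplitude, the exponent can depend on the shape of $\Omega$. Let $G=\mathbb R^2$ with product $(b,a)(b',a')=(b+\mathrm e^ab',a+a')$, so that $\mu=db\,da$. The flow $\varphi_t(b,a)=(\mathrm e^{-t}b,a)$ and the right-invariant fields $Y^1=b\,\partial_b+\partial_a$ and $Y^2=\partial_b$ define the system
$$\dot b=(u_1-1)b+u_2,\qquad\dot a=u_1 .$$
Given a continuous, concave, nondecreasing and nonzero function $f:[0,2]\to[0,\infty)$, take
$$\Omega=\{u:|u_1|\leq1,\ |u_2|\leq f(1-u_1)\}.$$
The LARC holds. The system is critical, since $\mathcal D_u$ acts on $\mathfrak g^-=\mathbb RY^2$ as $u_1-1$.

**5.3 Proposition:** *For this system and $t\geq1$, we have $\frac12t^2f(1/t)\leq v(t)\leq8t^2f(1/t)$.*

**Proof:** Put $w=1-u_1$. Monotonicity and concavity give $f(w)\leq f(1/t)(1+tw)$. Therefore
$$|b(t)|\leq f(1/t)\int_0^t\mathrm e^{-\int_s^tw}\,(1+tw(s))\,ds\leq2tf(1/t).$$
Together with $|a(t)|\leq t$, this is the upper bound.

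For the lower bound, use a constant control $(u_1,0)$ on $[0,t/2]$, followed by a constant control $(1-1/t,u_2)$ on $[t/2,t]$. The endpoints fill a rectangle with sides $t$ and $2(1-\mathrm e^{-1/2})\,tf(1/t)$. $\square$

**5.4 Corollary:** *There is a linear control system satisfying the LARC with $v(t)\asymp t^\beta$ if and only if $\beta=0$ or $\beta\geq1$. Every $\beta\geq1$ is attained by a critical system, and only critical systems attain noninteger values.*

**Proof:** Necessity follows from the monotonicity of $v$ and Corollary 5.1. The value $0$ is attained by $\dot x=-x+u$.

For $\beta=1+\theta+k$, with $\theta\in[0,1)$ and an integer $k\geq0$, take $f(w)=w^{1-\theta}$. Form the direct product of the system above with $k$ independent integrators $\dot x=u$, $|u|\leq1$. The product is critical, and its volume function is that of Proposition 5.3 multiplied by $(2t)^k$. The last assertion follows from Theorem 4.4. $\square$

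### 5.3 Powers of sets that need not contain the identity

Breuillard's theorem [2, Theorem 1.1] concerns symmetric generating sets. The hypotheses below are those under which Losert expected the volume asymptotics to persist [13, Remark 5.3(c)].

**5.5 Corollary:** *Let $\Gamma$ be a compactly generated locally compact group of polynomial growth, with $\lambda,\nu,Q,\operatorname{vol}$ as in Section 2.3. Let $B\subset\Gamma$ be bounded. Suppose that some power of $B$ has nonempty interior and that $B^{-1}B$ generates $\Gamma$. Then the sets $\delta_{1/n}\nu(B^n)$ converge in Hausdorff distance to a compact set $\widetilde B$, and*
$$\lim_{n\to\infty}\frac{\lambda(B^n)}{n^Q}=\operatorname{vol}(\widetilde B)>0,$$
*for both inner and outer measure.*

**Proof:** Apply Section 3 to $H=\Gamma\times\mathbb Z$, with nilpotent group $N\times\mathbb R$, measure $\operatorname{vol}\otimes\,ds$, homomorphism $\tau(g,n)=n$ and generating set $B\times\{1\}$. The semigroup $P=\bigcup_nB^n\times\{n\}$ generates $H$. So does its interior, which is a nonempty ideal of $P$.

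Let $\widetilde B=\{x:(x,1)\in\mathcal C\}$. The sets $\delta_{1/n}\nu(B^n)$ are uniformly bounded, and by Proposition 3.3 their limit points lie in $\widetilde B$. Conversely, each $x\in\widetilde B$ is a limit of $\delta_{1/n}\nu(p_n)$, with $p_n\in B^{k_n}$ and $k_n\sim n$. By (1) and (2), adding or deleting $o(n)$ final factors does not change this limit. This proves the Hausdorff convergence.

The slice of $\mathcal C$ at height $s>0$ is $\delta_s\widetilde B$. Theorem 3.5 therefore gives
$$\sum_{k\leq n}\lambda(B^k)\sim\frac{\operatorname{vol}(\widetilde B)}{Q+1}\,n^{Q+1},$$
with a positive constant. Since $\lambda(B^k)$ is nondecreasing in $k$, the argument in (6) completes the proof. $\square$
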